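\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}_r}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{An exactly solvable envelope estimator\\ for multiplicative production frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic frontier model whose production function is a product of $m$ unknown smooth functions, one for each input. We estimate the frontier by a single linear program with a random objective, and we find the exact finite-sample distribution of its solution for any continuous conditional law of the efficiency. The estimator attains the one-input minimax rate at every point, for every fixed $m$. For a twice differentiable frontier with Matsuoka efficiency this rate is $n^{-1/2}$, against $n^{-2/5}$ for backfitting. We also obtain the limit distribution at this rate. Each component behaves like a univariate envelope estimator that receives a fraction $1/m$ of the sample, blurred by independent copies of the errors in the other components. In the simplest two-input case the limit is logistic. Thus the oracle property of additive regression fails, and for step-function envelopes we show that no estimator can restore it uniformly. Finally, we give confidence intervals that require no parametric model for the efficiency.
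\end{abstract}

\section{Introduction}
The efficiency of a firm is measured against a production frontier that has to be estimated \citep{farrell}. In the deterministic approach every observation lies below the frontier. Two features of the problem then determine how accurately it can be solved: the number of firms close to the frontier, and the structure of the production function.

Envelope estimators use the first feature. They include Data Envelopment Analysis and the Free Disposal Hull, whose limit laws are known \citep{psw,ksw}, as well as polynomial and spline envelopes \citep{aigner,hps,dnp}. Suppose that a proportion of order $t^\alpha$ of the firms lies within distance $t$ of a frontier of smoothness $\beta$. With one input and $\alpha<2$, the optimal rate is $n^{-\beta/(\alpha\beta+1)}$, which is faster than in ordinary regression \citep{jmr}. With $m$ inputs and no further structure the rate deteriorates; for $\beta=2$ it is $n^{-2/(2\alpha+m)}$ \citep{hvk}.

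A multiplicative frontier is additive in logarithms, and additivity removes the curse of dimensionality from ordinary regression \citep{stone}. There, each component can even be estimated as well as if the others were known, which is called the \emph{oracle property} \citep{mln,hkm}. Frontier methods that borrow these tools first fit a mean or quantile curve and then move it to the boundary \citep{martins,fang}. In particular, \citet{mptv} combine backfitting with a parametric efficiency law for which $\alpha=3/2$, and obtain a normal limit at the rate $n^{-2/5}$. For two inputs, this is the rate that an envelope attains without any structure.

It is natural to ask whether both features can be used at once, and what then replaces the normal limit and the oracle property. For a known error density, entropy arguments \citep{birge} give a global rate, but neither a pointwise result nor a limit law. The obstacle is that an additive envelope is pinned by a few observations, each of which ties together $m$ different components. The limit theory of linear programming estimators \citep{knight} needs a fixed number of coefficients. Already for two inputs and step functions, the program is dual to a large random transportation problem, a relative of the random assignment problem \citep{mp,aldous,wastlund,mordant}.

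\medskip
\noindent\textbf{Contributions.}
First, we show that the envelope becomes exactly solvable when its objective is drawn uniformly from the set of all averaging functionals. It then has the same law as the solution of a \emph{population} moment equation with a random right-hand side (Theorem \ref{exact}). This holds for every sample size, every design and every finite-dimensional space of frontiers that contains the constants. Second, we prove that the additive envelope attains the rate $n^{-\beta/(\alpha\beta+1)}$ at each point, with no logarithmic loss (Theorem \ref{rate}). Third, we find its limit distribution at that rate, for any number of dependent inputs and for efficiency laws that vary with the inputs (Theorem \ref{limit}). To our knowledge, no limit law for a rate-optimal estimator of an additive frontier was previously available. Fourth, we show that no estimator can uniformly reproduce the oracle limit of the step-function envelope (Theorem \ref{nooracle}). Lastly, we construct confidence intervals that use neither $\alpha$ nor the efficiency law (Theorem \ref{ci}). The asymptotic results cover every $\alpha>0$ when $\beta\le1$, and every $\beta$ when $\alpha>1$.

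Section \ref{model} describes the model. Section \ref{est} defines the estimator and states the results, and Section \ref{conc} discusses them. The proofs are in Appendix A, and Appendix B studies the equation that defines the limit distribution.

\section{Production Frontier Model}\label{model}
We observe independent copies $(Y_i,\bs X_i)_{i=1}^n$ of an output $Y>0$ and an input vector $\bs X\in[0,1]^m$. As in \citet{mptv},
\[
Y=f(\bs X)R,\qquad f(\bs x)=\prod_{j=1}^mf_j(x_j),
\]
where $R\in(0,1)$ is the efficiency and the $f_j$ are unknown positive functions. With $Z=-\ln Y$, $g_j=-\ln f_j$ and $\epsilon=-\ln R$, the model reads
\begin{equation}\label{add}
Z=g(\bs X)+\epsilon,\qquad g(\bs x)=\sum_{j=1}^mg_j(x_j),\qquad \epsilon>0 .
\end{equation}
The error is not centered, so $g$ is the lower boundary of the transformed data.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\mathcal H(\beta,L)$ be the class of additive functions whose components satisfy $|g_j^{(r)}(x)-g_j^{(r)}(x')|\le L|x-x'|^{\beta-r}$.

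\subsection{Probability Distribution of the Efficiency}
We do not specify a family for $R$, and $R$ may depend on $\bs X$. Let $f_{\bs X}$ be the density of the inputs and put
\[
H(\bs x,t)\coloneqq f_{\bs X}(\bs x)\,\PP(\epsilon\le t\mid\bs X=\bs x).
\]
Only the behavior $H(\bs x,t)\sim c(\bs x)t^\alpha$ as $t\downarrow0$ will matter in the limit. Exponential and half-normal inefficiencies have $\alpha=1$. Under the Matsuoka distribution with parameter $p$, the error is gamma with shape $3/2$ and rate $p$. In that case $\alpha=3/2$ and $c(\bs x)=f_{\bs X}(\bs x)p^{3/2}/\Gamma(5/2)$.

\section{Proposed two-step estimation}\label{est}
Divide $[0,1]$ into $k$ bins $I_b=[(b-1)/k,b/k)$, the last one closed. For a function $s$ on $[0,1]$, write $s_b(t)=s((b-1+t)/k)$ for its restriction to $I_b$, rescaled to the unit interval. Let $\Pol$ be the space of polynomials of degree at most $r$. Let $\mathcal A_k$ be the space of functions $s(\bs x)=\sum_js_j(x_j)$ whose pieces $s_{jb}$ all belong to $\Pol$. Its dimension is $D=m\{k(r+1)-1\}+1$.

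\subsection{Step 1: drawing the objective}
Let $\K$ be the moment cone, that is, the set of linear functionals $\omega(q)=\int q\,d\mu$ on $\Pol$, where $\mu$ is a finite positive measure on $[0,1]$. Its interior $\K^\circ$ consists of the functionals that are strictly positive on every nonzero polynomial that is nonnegative on $[0,1]$. A \emph{standard weight} is a random element of $\K$ with Lebesgue density proportional to $e^{-\omega(1)}$. If $E_0,E_1$ are independent standard exponential variables, it is given by
\[
\omega(q)=E_0\,q\quad\text{for }r=0,\qquad\omega(q)=E_0\,q(0)+E_1\,q(1)\quad\text{for }r=1 .
\]
In general, $\omega(1)$ is gamma with shape $r+1$, and $\omega/\omega(1)$ is an independent uniform point of the moment space of $[0,1]$. The latter can be generated from independent beta variables \citep{cks}.

Draw independent standard weights $\omega_{jb}$, $j\le m$, $b\le k$, independently of the data, and set
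\begin{equation}\label{W}
W(s)\coloneqq\sum_{j=1}^m\frac1{T_j}\sum_{b=1}^k\omega_{jb}(s_{jb}),\qquad T_j\coloneqq\sum_{b=1}^k\omega_{jb}(1).
\end{equation}
This is a random average of $s\in\mathcal A_k$. It does not depend on how constants are shared among the components.

\subsection{Step 2: envelopment and plug-in frontier}
The estimator is the solution of the linear program
\begin{equation}\label{LP}
\hat g\coloneqq\operatorname*{arg\,max}\big\{W(s):\ s\in\mathcal A_k,\ \ s(\bs X_i)\le Z_i\ \text{ for all }i\le n\big\},
\end{equation}
and the frontier is estimated by $\hat f=e^{-\hat g}$. It is multiplicative and lies on or above every observation. If \eqref{LP} does not have a unique solution, we write $\hat g=\dagger$. Under the assumptions of Section \ref{at} this has probability tending to zero, and $\dagger$ may be replaced by any fixed function.

\subsection{Exact distribution}
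The first result does not use additivity or smoothness. Let $\mathcal V$ be any space of bounded measurable functions of $\bs x$ that has finite dimension $D\ge2$ and contains the constants. Let $\M$ be the closed convex hull of the evaluation functionals $s\mapsto s(\bs x)$ on $\mathcal V$.

For $\mathcal V=\mathcal A_k$, the functional \eqref{W} is uniformly distributed on $\M$. Indeed, the convex hull of a product is the product of the convex hulls, so $\M$ is the product of $m$ copies of $\{(w_b)\in\K^k:\sum_bw_b(1)=1\}$. The density of $(\omega_{jb})_b$ on the cone $\K^k$ depends only on $T_j$, so $(\omega_{jb}/T_j)_b$ is uniform on this set.

\begin{thm}\label{exact}
Suppose that $n\ge D$ and that the conditional distribution function of $Z$ given $\bs X$ is continuous. Let $\hat g$ solve \eqref{LP} over $\mathcal V$, with $W$ uniform on $\M$ and independent of the data. Let $B\sim\mathrm{Beta}(D,n-D+1)$ and $W'\sim\mathrm{Uniform}(\M)$ be independent. Consider the equation
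\begin{equation}\label{pop}
\int s(\bs x)\,I\big(z\le g^*(\bs x)\big)\,dP_{\bs X,Z}(\bs x,z)=B\,W'(s)\qquad\text{for all }s\in\mathcal V,
\end{equation}
in the unknown $g^*\in\mathcal V$. Almost surely it has at most one solution; put $g^*=\dagger$ if it has none. Then $\hat g$ and $g^*$ have the same distribution.
\end{thm}

The left-hand side of \eqref{pop} describes the population of firms that lie beyond the estimated frontier. The theorem says that the mass and the moments of this population are pivotal, apart from the event $\dagger$. For example, take step functions. The total mass is then a beta variable, and its shares among the $k$ bins of each input are $m$ independent $\mathrm{Dirichlet}(1,\dots,1)$ vectors. The beta law of the total mass is known for general convex programs \citep{campi}. What is new is the law of all $D$ coordinates, which determines the law of the estimator.

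The proof starts by summing over the possible sets of active observations, as in \citet{renyi} and \citet{kb}. \citet{mordant} uses an exact formula of this kind for the dual variables of the assignment problem. Here the uniform objective contributes a determinant to each term, and this turns the sum into the Jacobian measure of the map in \eqref{pop}.

\subsection{Asymptotic theory}\label{at}
Throughout, $m$ and $r$ are fixed, $C$ denotes a constant that may change from line to line, and
\[
\sigma_n\coloneqq(k/n)^{1/\alpha}.
\]
We use the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] The density $f_{\bs X}$ is bounded, and $H(\bs x,\cdot)$ is continuous for every $\bs x$.
\item[\textbf{A2.}] For some $\alpha>0$ and some continuous function $c>0$ on $[0,1]^m$, we have $H(\bs x,t)/t^\alpha\to c(\bs x)$ uniformly in $\bs x$ as $t\downarrow0$.
\item[\textbf{A3.}] $k\to\infty$, and either (i) $r=0$ and $k\ln(k)/n\to0$, or (ii) $r\ge1$, $\alpha>1$ and $k^2/n\to0$.
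\item[\textbf{A4.}] Each $g_j$ has $r+1$ continuous derivatives, and $k^{-(r+1)}/\sigma_n\to\gamma\in[0,\infty)$.
\end{itemize}
Assumptions \textbf{A1}--\textbf{A2} hold in the Matsuoka model whenever $f_{\bs X}$ is continuous and positive. Assumption \textbf{A3} keeps enough observations in every bin. The condition $\alpha>1$ in (ii) is also the one that \citet{mptv} impose on economic grounds. In \textbf{A4}, $\gamma>0$ corresponds to a number of bins of optimal order and $\gamma=0$ to undersmoothing.

\begin{thm}\label{rate}
Suppose that \textbf{A1}--\textbf{A2} hold, and that $\beta\le1$ or $\alpha>1$. Take $r=\lceil\beta\rceil-1$ and $k\asymp n^{1/(\alpha\beta+1)}$. Then
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{g\in\mathcal H(\beta,L)}\ \sup_{\bs x\in[0,1]^m}
\PP\Big(|\hat g(\bs x)-g(\bs x)|>Mn^{-\beta/(\alpha\beta+1)}\Big)=0 .
\]
If $\epsilon$ is gamma with shape $\alpha<2$ and independent of $\bs X$, no estimator satisfies this with a faster rate.
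\end{thm}
The bound includes the boundary of the input domain. It also holds for the pointwise median of $\hat g$ over the weights, a nonrandomized estimator whose error probabilities are at most twice as large.

We now describe the limit. The bias within a bin near $x$ is
\[
e_{j,x}(t)\coloneqq\gamma\,g_j^{(r+1)}(x)\,\frac{t^{r+1}}{(r+1)!},\qquad t\in[0,1].
\]
We look for measurable functions $U_j(x,\omega;t)$, with $x,t\in[0,1]$ and $\omega\in\K^\circ$, such that $U_j(x,\omega;\cdot)+e_{j,x}\in\Pol$. Let $\xi_j,\tau_j$ be uniform on $[0,1]$ and let $\omega_j$ be standard weights, all independent. Put $V_j\coloneqq U_j(\xi_j,\omega_j;\tau_j)$ and
\begin{equation}\label{Lam}
\Lambda_j(x,y)\coloneqq\E\Big[c(\xi_1,\dots,\xi_{j-1},x,\xi_{j+1},\dots,\xi_m)\Big(y+\sum_{l\ne j}V_l\Big)_+^{\alpha}\Big].
\end{equation}
We call $(U_1,\dots,U_m)$ a \emph{solution of the limit equation} if $\E(\sum_jV_j)_+^{\alpha+1}<\infty$ and, for all $j,x,\omega$,
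\begin{equation}\label{fix}
\frac1m\int_0^1q(t)\,\Lambda_j\big(x,U_j(x,\omega;t)\big)\,dt=\omega(q)\qquad\text{for all }q\in\Pol .
\end{equation}
For $x\in I_b$, let $t_n(x)=kx-b+1$ be the position of $x$ in its bin.

\begin{thm}\label{limit}
Suppose that \textbf{A1}--\textbf{A4} hold. The limit equation has a solution, and it is unique up to adding constants with sum zero to $U_1,\dots,U_m$. Let $F\subset[0,1]^m$ be finite, and let $\omega_{j,x}$ be standard weights, independent for distinct pairs $(j,x)$. Then the Prokhorov distance between the laws of
\[
\Big(\frac{\hat g(\bs x)-g(\bs x)}{\sigma_n}\Big)_{\bs x\in F}
\qquad\text{and}\qquad
\Big(\sum_{j=1}^mU_j\big(x_j,\omega_{j,x_j};t_n(x_j)\big)\Big)_{\bs x\in F}
\]
tends to zero.
\end{thm}

In the setting of \citet{mptv}, take $r=1$ and $k\sim n^{1/4}$, so that $\sigma_n\sim n^{-1/2}$ and $\gamma=1$. Along any sequence for which $t_n(x_j)\to t_j$ for all $j$, the theorem gives
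\[
\sqrt n\,\big(\hat f(\bs x)-f(\bs x)\big)\overset{d}{\longrightarrow}-f(\bs x)\sum_{j=1}^mU_j(x_j,\omega_j;t_j).
\]
This holds for any number of inputs, and $p$ does not have to be estimated. For step functions the limit takes a simpler form.

\begin{cor}\label{step}
Under \textbf{A1}--\textbf{A4} with $r=0$ and $\gamma=0$, the function $U_j$ does not depend on $t$, and
\[
\PP\big(U_j(x,\omega)>y\big)=\exp\{-\Lambda_j(x,y)/m\}.
\]
If $c$ is constant, all the components can be given the same law, that of a variable $U$ with
\begin{equation}\label{rde}
U\overset{d}{=}\min_{i\ge1}\{\zeta_i-U_{i,2}-\dots-U_{i,m}\}.
\end{equation}
Here $(\zeta_i)$ is a Poisson process with mean function $cy^\alpha/m$, and the $U_{i,l}$ are independent copies of $U$. If moreover $m=2$ and $\alpha=1$, then $U$ is logistic:
\[
\PP(U>y)=\frac1{1+e^{cy/2}} .
\]
\end{cor}
For $m=2$, equation \eqref{rde} is, up to scale, the M\'ezard--Parisi equation of the assignment problem. Its logistic solution is in \citet{aldous}, and uniqueness for $\alpha>1$ is due to \citet{salez}. For $m\ge3$ it appears in the heuristic analysis of multi-index matching by \citet{mmr}. Our proofs do not use these results.

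\subsection{The oracle property}
Suppose that all components other than $g_j$ are known and have been subtracted from the data. Theorem \ref{limit} with one input shows that the error $U^o$ of this oracle estimator solves
\[
\int_0^1q(t)\,c_j(x)\,U^o(t)_+^\alpha\,dt=\omega(q),\qquad c_j(x_j)\coloneqq\int c(\bs x)\prod_{l\ne j}dx_l .
\]
Equation \eqref{fix} differs from this in two ways. The intensity of observations near the frontier is divided by $m$, as if the components shared the sample equally. In addition, the frontier is blurred by the errors $V_l$ of the other components, which are of the same order as the error in $g_j$ and do not average out.

For $m\ge2$ the two laws are not translates of each other. Indeed, $\max_tU^o(t)>0$ almost surely, whereas $U_j+e_{j,x}$ has full support in $\Pol$ by Lemma \ref{support}. For step functions, the next result shows that a failure of this kind is not peculiar to our estimator.

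Let $\bs X$ be uniform and let $\epsilon$ be an independent gamma variable with shape $\alpha$ and rate one. Fix $\beta\le1$ and $x\in(0,1)$, and take $k\asymp n^{1/(\alpha\beta+1)}$. Let $\mathcal H_n$ consist of those $g\in\mathcal H(\beta,L)$ for which $\int g_j=0$ for $j\ge2$ and $g_1$ is constant on the bin containing $x$. The oracle estimator $\tilde g_n$ of $g_1(x)$ is the smallest partial residual in this bin, and it satisfies
\begin{equation}\label{weib}
\sup_{g\in\mathcal H_n}\Big|\PP\big(\tilde g_n-g_1(x)>y\sigma_n\big)-\exp\{-y_+^\alpha/\Gamma(\alpha+1)\}\Big|\to0\qquad\text{for all }y\in\R.
\end{equation}

\begin{thm}\label{nooracle}
If $m\ge2$ and $0<\alpha<2$, no sequence of estimators based only on $(Y_i,\bs X_i)_{i=1}^n$, randomized or not, satisfies \eqref{weib}.
\end{thm}

\subsection{Confidence intervals}
The limit law depends on $\alpha$ and $c$. Both can be bypassed by subsampling at two block sizes, in the spirit of \citet{bpr}. Fix $\bs x$ and an integer $N$. For $i=1,2$, form $N^i$ disjoint blocks of $\lfloor n/N^i\rfloor$ observations. Compute the estimator on each block, with the same $k$ and fresh weights. Let $Q_i$ be the empirical quantile function of the $N^i$ resulting values at $\bs x$, and set
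\[
\hat q(v)\coloneqq\frac{Q_1(3/4)-Q_1(1/4)}{Q_2(3/4)-Q_2(1/4)}\,\big\{Q_1(v)-\hat g(\bs x)\big\}.
\]

\begin{thm}\label{ci}
Let $m\ge2$ and suppose that \textbf{A1}--\textbf{A4} hold with $\gamma=0$. Let $N\to\infty$ so slowly that \textbf{A3} holds with $n/N^2$ in place of $n$. Then, for every $\eta\in(0,1)$,
\[
\PP\Big(\hat f(\bs x)e^{\hat q(\eta/2)}\le f(\bs x)\le\hat f(\bs x)e^{\hat q(1-\eta/2)}\Big)\to1-\eta,
\]
and the length of the interval is $O_p(\sigma_n)$.
\end{thm}
One can choose $k$ so that $\sigma_n$ exceeds the rate of Theorem \ref{rate}, with $\beta=r+1$, by a factor that diverges arbitrarily slowly. Dividing an output level $y$ by the endpoints gives an interval for the efficiency of a firm operating at $(y,\bs x)$.

\section{Conclusion and discussion}\label{conc}
One-sided errors and multiplicative structure can be exploited together. A single linear program attains the rate of a one-input frontier, and its distribution is known both exactly and in the limit. The components remain asymptotically independent, as in additive regression. Their laws, however, are determined jointly by \eqref{Lam}--\eqref{fix}, which takes the place of the oracle property.

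Some limitations should be noted. The exact law depends on the random objective, and we have not derived a limit law for fixed weights or for the median over weights. The rates hold in probability and for fixed $m$. We claim neither moment bounds nor optimal constants; when $r\ge1$, a weight near the boundary of $\K$ can force a steep polynomial on its bin. Finally, for $r\ge1$ and $\alpha\le1$ Theorem \ref{exact} still applies, but our asymptotic argument does not, and that case remains open.

\begin{thebibliography}{99}
\small
\bibitem[Aigner and Chu(1968)]{aigner} Aigner, D. J. and Chu, S. F. (1968). On estimating the industry production function. \emph{Amer. Econ. Rev.}, 58:826--839.
\bibitem[Aldous(2001)]{aldous} Aldous, D. J. (2001). The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms}, 18:381--418.
\bibitem[Bertail et al.(1999)]{bpr} Bertail, P., Politis, D. N., and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.}, 94:569--579.
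\bibitem[Birg\'e(1983)]{birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237.
\bibitem[Campi and Garatti(2008)]{campi} Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19:1211--1230.
\bibitem[Chang et al.(1993)]{cks} Chang, F.-C., Kemperman, J. H. B., and Studden, W. J. (1993). A normal limit theorem for moment sequences. \emph{Ann. Probab.}, 21:1295--1309.
\bibitem[Daouia et al.(2016)]{dnp} Daouia, A., Noh, H., and Park, B. U. (2016). Data envelope fitting with constrained polynomial splines. \emph{J. R. Stat. Soc. B}, 78:3--30.
\bibitem[Fang et al.(2022)]{fang} Fang, Y., Xue, L., Martins-Filho, C., and Yang, L. (2022). Robust estimation of additive boundaries with quantile regression and shape constraints. \emph{J. Bus. Econom. Statist.}, 40:615--628.
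\bibitem[Farrell(1957)]{farrell} Farrell, M. J. (1957). The measurement of productive efficiency. \emph{J. R. Stat. Soc. A}, 120:253--290.
\bibitem[Guti\'errez(2001)]{gut} Guti\'errez, C. E. (2001). \emph{The Monge--Amp\`ere Equation}. Birkh\"auser.
\bibitem[Hall et al.(1998)]{hps} Hall, P., Park, B. U., and Stern, S. E. (1998). On polynomial estimators of frontiers and boundaries. \emph{J. Multivariate Anal.}, 66:71--98.
\bibitem[Hall and Van Keilegom(2009)]{hvk} Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli}, 15:614--633.
\bibitem[Horowitz et al.(2006)]{hkm} Horowitz, J., Klemel\"a, J., and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli}, 12:271--298.
\bibitem[Jirak et al.(2014)]{jmr} Jirak, M., Meister, A., and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 42:1970--2002.
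\bibitem[Kneip et al.(2008)]{ksw} Kneip, A., Simar, L., and Wilson, P. W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models. \emph{Econometric Theory}, 24:1663--1697.
\bibitem[Knight(2001)]{knight} Knight, K. (2001). Limiting distributions of linear programming estimators. \emph{Extremes}, 4:87--103.
\bibitem[Koenker and Bassett(1978)]{kb} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.
\bibitem[Mammen et al.(1999)]{mln} Mammen, E., Linton, O., and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.}, 27:1443--1490.
\bibitem[Martin et al.(2005)]{mmr} Martin, O. C., M\'ezard, M., and Rivoire, O. (2005). Random multi-index matching problems. \emph{J. Stat. Mech.}, P09006.
\bibitem[Martins-Filho and Yao(2007)]{martins} Martins-Filho, C. and Yao, F. (2007). Nonparametric frontier estimation via local linear regression. \emph{J. Econometrics}, 141:283--319.
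\bibitem[Matsuoka et al.(2023)]{mptv} Matsuoka, D. H., Pumi, G., Torrent, H. S., and Valk, M. (2023). A two-step approach to production frontier estimation and the Matsuoka's distribution. arXiv:2311.06086.
\bibitem[M\'ezard and Parisi(1985)]{mp} M\'ezard, M. and Parisi, G. (1985). Replicas and optimization. \emph{J. Physique Lett.}, 46:771--778.
\bibitem[Mordant(2026)]{mordant} Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.
\bibitem[Park et al.(2000)]{psw} Park, B. U., Simar, L., and Weiner, C. (2000). The FDH estimator for productivity efficiency scores. \emph{Econometric Theory}, 16:855--877.
\bibitem[R\'enyi and Sulanke(1963)]{renyi} R\'enyi, A. and Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrsch. Verw. Gebiete}, 2:75--84.
\bibitem[Salez(2015)]{salez} Salez, J. (2015). The M\'ezard--Parisi equation for matchings in pseudo-dimension $d>1$. \emph{Electron. Commun. Probab.}, 20.
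\bibitem[Schneider(2014)]{schneider} Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press.
\bibitem[Stone(1985)]{stone} Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.}, 13:689--705.
\bibitem[W\"astlund(2012)]{wastlund} W\"astlund, J. (2012). Replica symmetry of the minimum matching. \emph{Ann. of Math.}, 175:1061--1091.
\end{thebibliography}

\section*{Appendix A. Proofs}
For a convex function $\Phi$ on $\R^D$, put $\mu_\Phi(S)=\Leb(\bigcup_{\theta\in S}\partial\Phi(\theta))$. We use three classical facts \citep[Sections 1.1--1.2]{gut}. The set function $\mu_\Phi$ is a Borel measure. Lebesgue almost every vector belongs to $\partial\Phi(\theta)$ for at most one $\theta$. If convex functions $\Phi_N$ converge to $\Phi$ locally uniformly, then $\int\phi\,d\mu_{\Phi_N}\to\int\phi\,d\mu_\Phi$ for every continuous $\phi$ with compact support.

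\proofof{Theorem \ref{exact}}
Choose a basis $\bs a=(1,a_2,\dots,a_D)^\intercal$ of $\mathcal V$ and identify $\bs a^\intercal\theta$ with $\theta\in\R^D$. Then $\M$ is a subset of $\{1\}\times\R^{D-1}$ with positive $(D-1)$-dimensional volume $|\M|$. The function
\[
\Phi(\theta)\coloneqq\E\big[(\bs a(\bs X)^\intercal\theta-Z)_+-(-Z)_+\big]
\]
is convex and has the continuous gradient $\Psi(\theta)=\E[\bs a(\bs X)I(Z\le\bs a(\bs X)^\intercal\theta)]$. Equation \eqref{pop} reads $\Psi(\theta^*)=BW'$. Since $BW'$ has a density in $\R^D$, it almost surely has at most one solution. Let $\phi$ be continuous with compact support, and put $\phi(\dagger)=0$.

For a set $J$ of $D$ indices, let $\Delta_J=|\det(\bs a(\bs X_i))_{i\in J}|$. If $\Delta_J>0$, let $\theta_J$ interpolate the observations in $J$. Almost surely, $\theta_J$ interpolates no other observation, and $W$ does not lie in the span of any $D-1$ of the vectors $\bs a(\bs X_i)$. A unique maximizer of a linear program is a vertex. By duality, $\theta_J$ is therefore the unique maximizer $\hat\theta$ if and only if it is feasible and $W$ lies in the simplex with vertices $\bs a(\bs X_i)$, $i\in J$. At most one $J$ has this property. The simplex is contained in $\M$ and has volume $\Delta_J/(D-1)!$. Conditioning on the observations in $J$ and writing $J_0=\{1,\dots,D\}$, we obtain
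\begin{equation}\label{facet}
\E\phi(\hat\theta)=\binom nD\frac{1}{(D-1)!\,|\M|}\,\E\Big[\Delta_{J_0}\,\phi(\theta_{J_0})\,\{1-\Psi_1(\theta_{J_0})\}^{n-D}\Big].
\end{equation}

Next, we claim that
\begin{equation}\label{MA}
\E\big[\Delta_{J_0}\phi(\theta_{J_0})\big]=D!\int\phi\,d\mu_\Phi .
\end{equation}
This is a version of the determinant formulas for zonoids \citep[Section 5.3]{schneider}, and we prove it directly. Let $\Phi_N$ be the empirical version of $\Phi$ based on $N$ observations. Almost surely $\Phi_N\to\Phi$ locally uniformly, by the law of large numbers and convexity. The function $\Phi_N$ is piecewise affine and has finitely many distinct subdifferentials. At $\theta_J$ the subdifferential is a parallelepiped of volume $\Delta_J/N^D$, and at every other point it is a null set. Hence $\int\phi\,d\mu_{\Phi_N}=N^{-D}\sum_J\Delta_J\phi(\theta_J)$. The law of large numbers for $U$-statistics now gives \eqref{MA}.

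Apply \eqref{MA} to $\phi\cdot(1-\Psi_1)^{n-D}$. The measure $\mu_\Phi$ is the image of Lebesgue measure on $\Psi(\R^D)$ under the almost everywhere defined inverse of $\Psi$. Thus \eqref{facet} becomes
\[
\E\phi(\hat\theta)=\frac{D}{|\M|}\binom nD\int_{\Psi(\R^D)}\phi\big(\Psi^{-1}(\psi)\big)(1-\psi_1)^{n-D}\,d\psi .
\]
Every $\psi\in\Psi(\R^D)$ has the form $vw$ with $v\in[0,1]$ and $w\in\M$, and $d\psi=v^{D-1}dv\,dw$. Since $D\binom nDv^{D-1}(1-v)^{n-D}$ is the density of $B$, the right-hand side equals $\E\phi(\theta^*)$. The two laws agree on $\R^D$, and hence also at $\dagger$.\qed

\proofof{Theorem \ref{rate}}
By Theorem \ref{exact} it suffices to study $g^*$. We represent $W'$ as in \eqref{W}, and again call its weights $\omega_{jb}$. On each bin, let $\sigma_ne_j$ be $g_j$ minus its Taylor polynomial of degree $r$ at the left endpoint. Steps 1--4 use only \textbf{A1}--\textbf{A3} and the fact that the pieces $e_{jb}$ lie in a fixed compact subset of $C[0,1]$. This is true under the present hypotheses and also under those of Theorem \ref{limit}.

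Put $u=(g^*-g)/\sigma_n$ and $e=\sum_je_j$, so that $u+e\in\mathcal A_k$. Let $H_n(\bs x,y)=H(\bs x,\sigma_ny)/\sigma_n^\alpha$ and $h_n(y)=\min\{y_+^\alpha,n/k\}$. By \textbf{A1}--\textbf{A2},
\begin{equation}\label{Hn}
C^{-1}h_n(y)\le H_n(\bs x,y)\le Ch_n(y),
\end{equation}
and $H_n(\bs x,y)\to c(\bs x)y_+^\alpha$ uniformly in $\bs x$ and $y\le M$, for every $M$. Equation \eqref{pop} becomes
\begin{equation}\label{scaled}
\int s(\bs x)H_n(\bs x,u(\bs x))\,d\bs x=\frac{nB}{k}W'(s),\qquad s\in\mathcal A_k .
\end{equation}

\emph{Step 1: a density that represents the weights.}
Let $\M_0=\{w\in\K:w(1)=1\}$ and $w_0(q)=\int_0^1q\,dt$. For $\omega\in\K^\circ$, let $\delta=\delta(\omega)$ be the largest number in $(0,1]$ such that
\[
\omega/\omega(1)=(1-\delta)w+\delta w_0\quad\text{for some }w\in\M_0 .
\]
For a standard weight, $\delta$ is independent of $\omega(1)$, and $\PP(\delta\ge v)=(1-v)^r$ for $v<1$, because $\M_0$ has dimension $r$.

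Write $w(q)=\E q(\tau)$ for some random variable $\tau\in[0,1]$. Let $\tau'$ be uniform on $[0,1]$ and independent of $\tau$, and let $\kappa\in(0,1)$. The variable $(1-\kappa\delta)\tau+\kappa\delta\tau'$ has a density $\varrho'\le1/(\kappa\delta)$ on $[0,1]$, and its first $r$ moments differ from those of $\tau$ by at most $r\kappa\delta$. If $\kappa=\kappa(r)$ is small, there is therefore $q_0\in\Pol$ with $\|q_0\|_\infty\le\delta/2$ such that $\varrho_\omega\coloneqq\omega(1)\{(1-\delta)\varrho'+\delta+q_0\}$ satisfies
\begin{equation}\label{dens}
\int_0^1q\varrho_\omega\,dt=\omega(q)\ \text{ for all }q\in\Pol,\qquad\omega(1)\delta/2\le\varrho_\omega\le C\omega(1)/\delta .
\end{equation}

Write $\delta_{jb}=\delta(\omega_{jb})$. For each $j$, the following statements hold in probability:
\begin{itemize}
\item[(a)] $T_j/k\to r+1$ and $nB/T_j\to m$;
\item[(b)] $(k/n)\max_b\omega_{jb}(1)/\delta_{jb}\to0$;
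\item[(c)] $k^{-1}\sum_b\{\omega_{jb}(1)^{1+1/\alpha}\delta_{jb}^{-1/\alpha}+(\omega_{jb}(1)\delta_{jb})^{-1/2}\}$ has a finite constant limit;
\item[(d)] the empirical law of $(b/k,\omega_{jb})_{b\le k}$ converges weakly to the law of $(\xi_j,\omega_j)$.
\end{itemize}
Statements (a), (c) and (d) follow from the law of large numbers and from $nB/D\to1$. The mean in (c) is finite because $r=0$ or $\alpha>1$. For (b), the maximum is $O_p(\ln k)$ when $r=0$. It is $O_p(k)$ when $r\ge1$, because $\PP(\omega(1)/\delta>M)\le C/M$.

Consequently there are sets $\mathcal G_n$ of values of $(B,(\omega_{jb}))$, with probability tending to one, such that (a)--(d) hold along \emph{every} sequence of values chosen from them. In the rest of Steps 1--3 we fix such a sequence and take $n$ large. The argument is then deterministic, and $g$ may vary with $n$.

Let $\rho_j$ be the probability density on $[0,1]$ with pieces $(k/T_j)\varrho_{\omega_{jb}}$. Then $W'(s)=\sum_j\int s_j\rho_j$. By \eqref{dens} and (a)--(c),
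\[
\|\rho_j\|_\infty=o(n/k),\qquad\int\big(\rho_j^{1+1/\alpha}+\rho_j^{-1/2}\big)\le C .
\]
Choose a constant $K\ge1$ with $\int\min\{\rho_j,K\}\ge1-1/(2m)$ for all $j$, and let $\ell_j$ be $\min\{\rho_j,K\}$ normalized to integrate to one. Define
\[
\rho(\bs x)\coloneqq\frac{nB}k\Big(\sum_{j=1}^m\frac{\rho_j(x_j)}{\ell_j(x_j)}-m+1\Big)\prod_{l=1}^m\ell_l(x_l).
\]
The $j$th marginal of $\rho$ is $(nB/k)\rho_j$, so the right-hand side of \eqref{scaled} equals $\int s\rho$. The bracket is at least $1/2$, and $\ell_j\le2K$. Hence
\begin{equation}\label{rho}
C^{-1}\prod_j\min\{\rho_j,1\}\le\rho\le C\sum_j\rho_j .
\end{equation}
In particular $\|\rho\|_\infty=o(n/k)$ and $\int\rho^{1+1/\alpha}\le C$, and $\Leb(\rho<v)\to0$ as $v\downarrow0$, uniformly in $n$.

\emph{Step 2: existence and tightness.}
By \eqref{Hn} and the bound on $\|\rho\|_\infty$,
\begin{equation}\label{young}
H_n(\bs x,y)\ge2\rho(\bs x)\quad\text{whenever }y\ge C\rho(\bs x)^{1/\alpha}.
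\end{equation}
Let $G_n(\bs x,y)=\int_0^yH_n(\bs x,v)\,dv$. Then $G_n(\bs x,y)-y\rho\ge|y|\rho-C\rho^{1+1/\alpha}$ for all $y$. Since $\rho>0$, the convex functional $\int\{G_n(\bs x,u)-u\rho\}\,d\bs x$ attains its minimum on the finite-dimensional affine space $\mathcal A_k-e$. Its first-order condition is \eqref{scaled}. Thus $g^*$ exists, and $\PP(\hat g=\dagger)\to0$.

Taking $s=1$ and $s=u+e$ in \eqref{scaled} gives $\int uH_n(\bs x,u)-\int u\rho\le2\|e\|_\infty\int\rho\le C$. By \eqref{young}, $u_+\rho\le\frac12uH_n(\bs x,u)+C\rho^{1+1/\alpha}$. Together with \eqref{Hn}, these inequalities yield
\begin{equation}\label{energy}
\int u_+h_n(u)\,d\bs x+\int u_-\,\rho\,d\bs x\le C .
\end{equation}
For $M\ge1$ it follows that $\Leb(|u|>M)\le CM^{-1/2}+\Leb(\rho<M^{-1/2})$. So the laws of $u$ under Lebesgue measure are tight.

Write $u=\sum_ju_j(x_j)$, and fix the constants by requiring $\int\arctan u_j=0$ for $j\ge2$. Suppose that $\Leb(|u|\le M)\ge1-v$ with $v\le1/4$. By Fubini's theorem, $u_j$ takes values in some interval of length $2M$ on a set of measure at least $1-v$. For $j\ge2$, the normalization forces this interval to meet $[-1,1]$. Hence $u_2,\dots,u_m$ are tight, and so is $u_1$.

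\emph{Step 3: the effect of the other components.}
Every subsequence has a further subsequence along which, for each $l$, the law of $(x_l,u_l(x_l))$ under Lebesgue measure converges weakly to some $\nu_l$. Define $\Lambda_j$ by \eqref{Lam}, with independent pairs $(\xi_l,V_l)\sim\nu_l$. By \eqref{energy} and Fatou's lemma, $\E(\sum_lV_l)_+^{\alpha+1}<\infty$. Thus $\Lambda_j$ is continuous and each $\Lambda_j(x,\cdot)$ is admissible in the sense of Appendix B. Put $u_{-j}=\sum_{l\ne j}u_l$ and
\[
\Lambda_{n,j}(x_j,y)\coloneqq\int H_n(\bs x,y+u_{-j})\prod_{l\ne j}dx_l .
\]
We claim that $\Lambda_{n,j}\to\Lambda_j$ locally uniformly along the subsequence.

Choose $M_0>0$ with $\Leb(u_j\ge-M_0)\ge1/2$ for all large $n$. Restricting \eqref{energy} to this set gives $\int(u_{-j}-M_0)_+h_n(u_{-j}-M_0)\le C$. If $u_{-j}\ge M\ge2M_0+|y|$, then $y+u_{-j}\le4(u_{-j}-M_0)$. By \eqref{Hn}, the set $\{u_{-j}\ge M\}$ therefore contributes at most $C/M$ to $\Lambda_{n,j}(x_j,y)$. When $u_{-j}$ is replaced by $\min\{u_{-j},M\}$, the locally uniform convergence follows from the convergence of $H_n$, the continuity of $c$ and weak convergence. Letting $M\to\infty$ proves the claim.

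\emph{Step 4: individual bins.}
Take $s$ in \eqref{scaled} to be a polynomial in $x_j$ on the bin $I_b$, and zero elsewhere. This gives
\begin{equation}\label{bin}
\int_0^1q(t)\,\Lambda_{n,j}\Big(\frac{b-1+t}k,u_{jb}(t)\Big)dt=\frac{nB}{T_j}\,\omega_{jb}(q),\qquad q\in\Pol,
\end{equation}
where $u_{jb}+e_{jb}\in\Pol$. Fix a compact set $\mathcal C\subset\K^\circ$. We claim that, for large $n$, the norms $\|u_{jb}\|_\infty$ are bounded uniformly over $\mathcal G_n$, over $g$, and over the bins with $\omega_{jb}\in\mathcal C$.

If not, choose a sequence along which the norm diverges. Pass to a subsequence on which $j$ is fixed, Step 3 applies, and $b/k$, $\omega_{jb}$ and $e_{jb}$ converge. By \eqref{bin}, (a) and Lemma \ref{local}, $u_{jb}$ converges uniformly along it, which is a contradiction.

The value $u(\bs x)$ involves $m$ bins. The probability that one of their weights falls outside $\mathcal C$ can be made arbitrarily small by the choice of $\mathcal C$. Since $\sigma_n\asymp n^{-\beta/(\alpha\beta+1)}$, the upper bound follows.

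\emph{Step 5: the lower bound.}
This is the usual two-point argument. Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over products. Let $\varphi$ be the gamma density. For $0<2t\le v\le1$,
\begin{equation}\label{hell}
\int_v^\infty\Big(\sqrt{\varphi(y)}-\sqrt{\varphi(y-t)}\Big)^2dy\le t^2\int_{v/2}^\infty\big\{(\sqrt\varphi)'\big\}^2dy\le Ct^2v^{\alpha-2}.
\end{equation}
Taking $v=2t$ and bounding the remaining part by the mass of $[0,2t]$ shows that a shift by $t$ has $d_H^2\le Ct^\alpha$. Compare $g=0$ with a smooth bump in the first coordinate, centered at $x_1$, of height $a\sigma_n$ and width $1/k$. For small $a$ the bump belongs to $\mathcal H(\beta,L)$, and the two laws of the sample have $d_H^2\le C(n/k)(a\sigma_n)^\alpha=Ca^\alpha\le1/4$. Under one of them, any estimator errs by at least $a\sigma_n/2$ with probability at least $1/4$.\qed

\proofof{Theorem \ref{limit}}
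We keep the notation of the previous proof. By \textbf{A4}, $\max_b\|e_{jb}-e_{j,b/k}\|_\infty\to0$. Take a sequence of values from $\mathcal G_n$ and a subsequence as in Step 3. Let $U_j(x,\omega;\cdot)+e_{j,x}$ be the polynomial given by Lemma \ref{local} for the data $\Lambda_j(x,\cdot)$, $e_{j,x}$ and $m\omega$. By that lemma, $U_j$ is continuous and satisfies \eqref{fix}. The compactness argument of Step 4 shows that, for every compact $\mathcal C\subset\K^\circ$,
\begin{equation}\label{couple}
\max_{j,b:\ \omega_{jb}\in\mathcal C}\big\|u_{jb}-U_j(b/k,\omega_{jb};\cdot)\big\|_\infty\to0
\end{equation}
along the subsequence.

By \eqref{couple} and (d), $\nu_j$ is the law of $(\xi_j,U_j(\xi_j,\omega_j;\tau_j))$. Hence $(U_j)$ solves the limit equation, and $\E\arctan V_j=0$ for $j\ge2$. This proves existence, and uniqueness is Lemma \ref{unique}. The normalization fixes the constants, so $(U_j)$ depends neither on the sequence nor on the subsequence. Therefore \eqref{couple} holds uniformly over $\mathcal G_n$.

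It follows that, for each $\bs x\in F$,
\[
u(\bs x)=\sum_{j=1}^mU_j\big(x_j,\omega_{j,b(x_j)};t_n(x_j)\big)+o_p(1),
\]
where $b(x)$ is the index of the bin containing $x$. Distinct points of $[0,1]$ eventually lie in distinct bins, whose weights are independent. Theorem \ref{exact} transfers the conclusion from $g^*$ to $\hat g$.\qed

\proofof{Corollary \ref{step}}
Equation \eqref{fix} reads $\Lambda_j(x,U_j)=mE_0$, which gives the survival function. If $c$ is constant, then $\Lambda_j$, and hence $U_j$, does not depend on $x$. A permutation of a solution is then again a solution. By uniqueness, the $U_j$ differ by constants, and they can be made equal. The points $\zeta_i-U_{i,2}-\dots-U_{i,m}$ form a Poisson process with mean function $\Lambda_1(y)/m$, which proves \eqref{rde}. For the stated logistic law, $(c/2)\,\E(y+U)_+=\ln(1+e^{cy/2})$. This law has all moments, so it gives the solution when $m=2$ and $\alpha=1$.\qed

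\proofof{Theorem \ref{nooracle}}
Suppose that $\tilde g_n$ satisfies \eqref{weib}. Let $g_j=0$ for $j\ge3$, and let $g_2(x_2)=\sigma_n\vartheta_b\sin(2\pi kx_2)$ on $I_b$, where the $\vartheta_b$ are independent and uniform on $[-a,a]$. Let $S$ be the union of the bin containing $x$ and its two neighbors. Let $\chi$ be the trapezoid that equals one on the middle bin and vanishes outside $S$.

Write $\PP_0$ and $\PP_1$ for the joint laws of $\vartheta$ and the data when $g_1=0$ and $g_1=2\eta\sigma_n\chi$, respectively. For a small fixed $a$ and all small $\eta$, these frontiers belong to $\mathcal H_n$. The event $A=\{\tilde g_n\le\eta\sigma_n\}$ then satisfies
\begin{equation}\label{contra}
\PP_0(A)\to1-\exp\{-\eta^\alpha/\Gamma(\alpha+1)\},\qquad\PP_1(A)\to0 .
\end{equation}
We shall use the inequality $P(A)\le2Q(A)+2d_H^2(P,Q)$, valid for any probability measures $P,Q$.

Fix $K\ge4$ and take $\eta$ small, depending on $K$. Put $z_i=Z_i-g_2(X_{i,2})$, and call observation $i$ \emph{low} if $X_{i,1}\in S$ and $z_i\le K\eta\sigma_n$. Under either law, the expected number of low observations is at most $C(K\eta)^\alpha\le1/2$. Let $E$ be the event that there are none. It is independent of $\vartheta$.

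Given $\vartheta$ and $E$, the observations are independent and identically distributed. By \eqref{hell}, the squared Hellinger distance between their conditional joint laws under $\PP_0$ and $\PP_1$ is at most $C(n/k)(\eta\sigma_n)^2(K\eta\sigma_n)^{\alpha-2}$. Hence
\begin{equation}\label{none}
\PP_0(A\cap E)\le4\PP_1(A)+C\eta^\alpha K^{\alpha-2}.
\end{equation}

We now show that a low observation can be explained by a dip in $g_2$. Let $I_b$ be the bin containing $X_{i,2}$, and put $s_i=\sin(2\pi kX_{i,2})$. Call a low observation \emph{movable} if
\[
z_i\ge\eta^2\sigma_n,\qquad|s_i|\ge3\sqrt\eta,\qquad|\vartheta_b|\le a-\sqrt\eta .
\]
Under $\PP_0$, the expected number of low observations that are not movable is at most $C\eta^{2\alpha}+C(K\eta)^\alpha\sqrt\eta$.

For a movable observation, let $\vartheta'$ be obtained from $\vartheta$ by subtracting $\sqrt\eta\,\mathrm{sign}(s_i)$ from $\vartheta_b$. For fixed $\bs X_i$ this is a translation with values in $[-a,a]^k$. Compare the frontier given by $g_1=0$ and $\vartheta$ with the frontier given by $g_1=2\eta\sigma_n\chi$ and $\vartheta'$. Under both, the error of observation $i$ lies in $[\eta^2\sigma_n,\sigma_n]$, so the ratio of its two densities is at most a constant $C_\eta$. The joint laws of the other observations are at squared Hellinger distance at most $C(n/k)(\sqrt\eta\,\sigma_n)^\alpha=C\eta^{\alpha/2}$. Integrating over $(\bs X_i,Z_i,\vartheta)$ gives
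\[
\PP_0(A,\ i\text{ movable})\le C\eta^{\alpha/2}\,\PP_0(i\text{ low})+2C_\eta\,\PP_1(A,\ X_{i,1}\in S,\ \epsilon_i\le\sigma_n).
\]
The number of indices with $X_{i,1}\in S$ and $\epsilon_i\le\sigma_n$ has a bounded second moment. By \eqref{contra} and the Cauchy--Schwarz inequality, the sum over $i$ of the last term tends to zero. Together with \eqref{none}, this gives
\[
\limsup_{n\to\infty}\frac{\PP_0(A)}{\eta^\alpha}\le CK^{\alpha-2}+C\eta^\alpha+CK^\alpha\big(\sqrt\eta+\eta^{\alpha/2}\big).
\]
Let $\eta\to0$ and then $K\to\infty$. The right-hand side tends to zero, while by \eqref{contra} the left-hand side tends to $1/\Gamma(\alpha+1)$.\qed

\proofof{Theorem \ref{ci}}
It suffices to consider subsequences along which $t_n(x_j)\to t_j$ for all $j$. Let $G$ be the distribution function of $\sum_jU_j(x_j,\omega_j;t_j)$. By Lemma \ref{support}, $G$ is continuous and strictly increasing.

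Theorem \ref{limit} applies with $\gamma=0$ to the full sample and to both block sizes. The limit is $G$ in all three cases, since the bins are the same. The estimates from blocks of the same size are independent and identically distributed, and their number diverges. Hence, for each $v\in(0,1)$,
\[
Q_i(v)=g(\bs x)+N^{i/\alpha}\sigma_n\{G^{-1}(v)+o_p(1)\},\qquad i=1,2 .
\]
The ratio of the interquartile ranges is therefore $N^{-1/\alpha}\{1+o_p(1)\}$, and $\hat q(v)=\sigma_n\{G^{-1}(v)+o_p(1)\}$. The interval covers $f(\bs x)$ if and only if $\hat q(\eta/2)\le\hat g(\bs x)-g(\bs x)\le\hat q(1-\eta/2)$, and both assertions follow.\qed

\section*{Appendix B. The limit distribution}
Call a function $\Lambda:\R\to[0,\infty)$ \emph{admissible} if it is continuous and nondecreasing, is strictly increasing where it is positive, and has limits $0$ at $-\infty$ and $\infty$ at $+\infty$.

Suppose that $V_1,\dots,V_m$ are independent and $\E(\sum_jV_j)_+^{\alpha+1}<\infty$. Restricting to an event on which the other terms are bounded below shows that $\E(V_j)_+^{\alpha+1}<\infty$ for each $j$. By dominated convergence, the function $\Lambda_j$ in \eqref{Lam} is then continuous, and each $\Lambda_j(x,\cdot)$ is admissible.

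\subsubsection*{The equation on one bin}
\begin{lemma}\label{local}
Let $\Lambda$ be admissible, $e\in C[0,1]$ and $\omega\in\K^\circ$. There is a unique $P\in\Pol$ such that
\[
\int_0^1q(t)\,\Lambda\big(P(t)-e(t)\big)\,dt=\omega(q)\qquad\text{for all }q\in\Pol .
\]
Let $\Lambda_n(t,y)$ be measurable and nondecreasing in $y$, with $\Lambda_n(t,y)\to\Lambda(y)$ uniformly on bounded sets. Let $e_n\to e$ uniformly and $\omega_n\to\omega$. If $P_n\in\Pol$ solves the equation with the data $\Lambda_n,e_n,\omega_n$, then $P_n\to P$.
\end{lemma}
\begin{proof}
The solutions are the minimizers of the convex function
\[
\mathcal J(P)=\int_0^1\int_0^{P(t)-e(t)}\Lambda(y)\,dy\,dt-\omega(P).
\]
Let $P\ne0$ and $v\to\infty$. If $P$ is positive somewhere on $[0,1]$, then $\mathcal J(vP)/v\to\infty$. Otherwise $\mathcal J(vP)/v\to\omega(-P)>0$. So $\mathcal J$ has bounded level sets and attains its minimum.

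Two solutions $P,P'$ satisfy $\int(P-P')\{\Lambda(P-e)-\Lambda(P'-e)\}\,dt=0$, and the integrand is continuous and nonnegative. Hence $P=P'$ wherever $\Lambda(P-e)>0$. This set contains an interval because $\omega(1)>0$, so $P=P'$ everywhere.

Finally, $P_n$ minimizes the corresponding convex function $\mathcal J_n$, and $\mathcal J_n\to\mathcal J$ locally uniformly. Since $\mathcal J$ has a unique minimizer, $P_n\to P$.
\end{proof}

\subsubsection*{Uniqueness and support}
\begin{lemma}\label{unique}
If $(U_j)$ and $(U_j')$ solve the limit equation, then the differences $U_j-U_j'$ are constants with sum zero. Moreover, each $V_j$ is unbounded above.
\end{lemma}
\begin{proof}
Taking $q=1$ in \eqref{fix} gives $\Lambda_j(x,\max_tU_j(x,\omega;t))\ge m\,\omega(1)$. Since $\omega(1)$ is unbounded and $U_j$ is continuous in $t$, the variable $V_j$ is unbounded above. For $m=1$ uniqueness is Lemma \ref{local}, so let $m\ge2$.

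Put $V=\sum_jV_j$, $\pi=c(\xi_1,\dots,\xi_m)V_+^\alpha$ and $P_j=V_j+e_{j,\xi_j}(\tau_j)$, and use primes for the second solution. Both $\pi$ and $\pi'$ lie in $L^{1+1/\alpha}$, and $(P_j)_+\in L^{\alpha+1}$. By H\"older's inequality, $(P_j)_+\pi$ and $(P_j)_+\pi'$ are integrable. On $\{\pi>0\}$ we have $(V_j)_-\le\sum_{l\ne j}(V_l)_+$, so $P_j\pi$ is integrable.

Given $(\xi_j,\omega_j)$, the variable $P_j$ is a polynomial $q$ in $\tau_j$. By \eqref{Lam} and \eqref{fix},
\[
\E[P_j\pi\mid\xi_j,\omega_j]=m\,\omega_j(q)=\E[P_j\pi'\mid\xi_j,\omega_j].
\]
The positive part of $P_j\pi'$ is integrable, so this identity shows that $P_j\pi'$ is integrable and that $\E[P_j(\pi-\pi')]=0$. In the same way $\E[P_j'(\pi-\pi')]=0$. Subtracting and summing over $j$ gives
\[
\E\big[(V-V')(\pi-\pi')\big]=0 .
\]
The integrand is nonnegative, so $V=V'$ almost surely on $\{V>0\}$.

Fix $j$ and a large $M$. The event $\{V_j>-M\}\cap\bigcap_{l\ne j}\{V_l>M\}$ has positive probability and is contained in $\{V>0\}$. Conditionally on it, the variables $V_l-V_l'$ are independent and sum to zero, so each of them is constant. Letting $M\to\infty$ shows that $V_j-V_j'$ is almost surely a constant $d_j$, and $\sum_jd_j=0$. Then $\Lambda_j(x,y+d_j)=\Lambda_j'(x,y)$, and Lemma \ref{local} gives $U_j=U_j'+d_j$ everywhere.
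\end{proof}

\begin{lemma}\label{support}
Suppose that \textbf{A1}--\textbf{A4} hold and $m\ge2$, and let $\omega$ be a standard weight. The polynomial $U_j(x,\omega;\cdot)+e_{j,x}$ has full support in $\Pol$, and $U_j(x,\omega;t)$ has no atoms for any $t$.
\end{lemma}
\begin{proof}
By Lemma \ref{unique}, $\Lambda_j>0$ everywhere. So the map that sends $P\in\Pol$ to the functional $q\mapsto m^{-1}\int q\,\Lambda_j(x,P-e_{j,x})\,dt$ takes values in $\K^\circ$. By Lemma \ref{local}, it is a homeomorphism onto $\K^\circ$. Since $\omega$ has a positive density there, the support is full.

If $r=0$, this map sends a point to a point, so there are no atoms. If $r\ge1$, then $\alpha>1$, so $\Lambda_j(x,\cdot)$ is locally Lipschitz, and so is the map. It therefore sends every hyperplane $\{P:P(t)=y\}$ to a Lebesgue null set.
\end{proof}

\end{document}
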